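\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\best}{BR}
\newcommand{\Nash}{\mathcal E}
\newcommand{\Env}{\mathcal J}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\elow}{\underline{\boldsymbol{e}}}
\newcommand{\ehigh}{\overline{\boldsymbol{e}}}

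\title{Generating equilibrium intervals in supermodular games with more than two actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A profile \emph{generates} an interval of the equilibrium lattice of a supermodular game if downward best responses take it to the bottom of the interval and upward best responses take it to the top.
Assuming unique best responses, \citet{Neary} proves that every interval is generated when actions are binary, and asks about larger totally ordered action sets.
Under the same assumption, I show that the unrestricted extension is false and prove three extensions that hold.
First, for a fixed network and fixed action sets, all intervals of all such games are generated if and only if the players with three or more actions can be divided into two acyclic groups.
Second, with at most three actions per player, a finite lattice is generated wherever it occurs as an interval if and only if it is complemented.
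Third, for any network and any number of actions, a finite interval is generated if its M\"obius function is nonzero.
Among semimodular lattices this last condition cannot be weakened.
\end{abstract}

\clearpage
\section{Introduction}\label{sec:intro}

Take a finite supermodular game with totally ordered actions and unique best responses.
From each action profile there is a lowest and a highest equilibrium that best-response dynamics can reach, and \citet{Neary} calls the interval between them the profile's \emph{equilibrium envelope}.
His Theorem~2 says that, with two actions per player, every interval of the equilibrium lattice is an envelope.
More precisely, for any equilibria $\bx\leq\by$, some profile \emph{generates} the interval: downward best responses carry it to $\bx$ and upward best responses carry it to $\by$.
He leaves open whether this survives when players have more actions.
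I answer that question, and identify conditions that can replace the binary assumption.
Actions are totally ordered and best responses unique throughout.

Some condition is needed, because the theorem fails in a symmetric game with three players and three effort levels.
My main result, Theorem~\ref{thm:main}, gives three sufficient conditions.
Each is paired with a converse.

The first concerns who responds to whom.
Say that a set of players \emph{splits} if it can be divided into two groups, neither of which contains a cycle of influence.
An interval is generated if the players who use three or more actions in its equilibria form a set that splits.
The binary theorem is a case in which this set is empty.
The condition also covers all two-player games and all games on bipartite networks, including those with a compact continuum of actions.
Conversely, if the players with three or more available actions do not split, then some game with that network and those action sets has an interval that is not an envelope (Theorem~\ref{thm:network}).
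It follows that deciding whether an interval is an envelope is NP-complete for a class of three-action games.

The second concerns the interval as an abstract lattice.
When no player has more than three actions, every complemented interval is generated, whatever the network.
Conversely, every finite lattice that is not complemented is the equilibrium lattice of a three-action game in which it is not an envelope (Theorem~\ref{thm:three}).
Thus two actions guarantee generation for all finite lattices, and three actions guarantee it for exactly the complemented ones.
With four actions, complements no longer suffice.

The third restricts neither the network nor the number of actions.
A finite interval is generated if its M\"obius function is nonzero or, more generally, if it has a property that I call join-evasiveness.
For instance, intervals that are finite Boolean lattices are always generated.
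Conversely, each finite semimodular lattice, and so each finite distributive lattice, is the equilibrium lattice of a game whose envelopes are precisely the intervals with nonzero M\"obius function (Theorem~\ref{thm:semimodular}).

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:main} proves the sufficient conditions.
Section~\ref{sec:example} presents the three-player counterexample.
The converses are in Sections~\ref{sec:network} and~\ref{sec:lattice}, and Section~\ref{sec:conclusion} records what remains open.

\subsection*{Relation to the literature}

The order structure of equilibria in supermodular games rests on \citet{Tarski} and was developed by \citet{Topkis}, \citet{Vives} and \citet{Zhou}.
\citet{MilgromRoberts} use extremal equilibria to bound adaptive play.
\citet{KTY} show that, in finite games with scalar strategies, some best-response path leads from every profile to an equilibrium.

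Two papers are closest to this one.
For binary actions, \citet[Proposition~2]{Arditti} and \citet{Neary} both obtain the extremal reachable equilibria by composing the two one-directional processes.
The generation problem and its binary solution are due to \citet{Neary}, whose January 2027 revision still lists the many-action case as open.
The greedy construction in Lemma~\ref{lem:bracket} is his.
I show that it works between any two profiles that satisfy a certain bracketing condition, and most of the work then lies in finding such a pair.

Several tools come from combinatorics.
A set splits when it induces a digraph of dichromatic number at most two, in the sense of \citet{NeumannLara}.
The M\"obius identities that I use can be found in \citet{Rota}.
The parity test for evasiveness is due to \citet{RivestVuillemin} and the topological test to \citet{KSS}.
\citet{Crapo} and \citet{Kozlov} relate complements to the M\"obius function and to evasiveness, respectively.
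The proof of Theorem~\ref{thm:main}(c) was suggested by results on complexes built from componentwise maxima: Scarf complexes of generic monomial ideals are contractible \citep{BPS}, and supremum sections are collapsible \citep{BauerIsenmann}.
These combinatorial papers do not concern best-response dynamics.


\section{Supermodular games with ordered actions}\label{sec:model}

There is a finite set of players $N=\{1,\ldots,n\}$.
Player $i$ chooses from a nonempty compact set $X_i\subseteq\mathbb R$, and the game is \emph{finite} if every $X_i$ is.
Profiles in $\boldsymbol X=\prod_iX_i$ are ordered componentwise, with componentwise minimum $\wedge$ and maximum $\vee$.
By a \emph{game} I always mean one in which each payoff $\pi_i$ has increasing differences in $(z_i,\bz_{-i})$, and each player has exactly one best response $\best_i(\bz)$ at each profile $\bz$.

The map $\best=(\best_i)_{i\in N}$ is then nondecreasing, and $\best_i(\bz)$ does not depend on $z_i$.
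Any map $\boldsymbol X\to\boldsymbol X$ with these two properties comes from a game, namely the one with payoffs $\pi_i(\bz)=-(z_i-\best_i(\bz))^2$.
I can therefore specify a game by its best responses.
The set $\Nash$ of pure Nash equilibria is the set of fixed points of $\best$.

Call $\bq$ a \emph{floor} if $\best(\bq)\geq\bq$, and call $\bp$ a \emph{ceiling} if $\best(\bp)\leq\bp$.
The greatest profile is a ceiling and, by monotonicity, so is the infimum of any family of ceilings.
Hence there is a least ceiling above $\bz$, written $U(\bz)$.
Likewise there is a greatest floor below $\bz$, written $D(\bz)$.
In a finite game these are the outcomes of Neary's \emph{contagion up} and \emph{contagion down}: upward best responses from $\bz$ never pass a ceiling above $\bz$ and stop only at a ceiling, and symmetrically for downward ones.
For infinite action sets I take the order-theoretic description as the definition.

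The following facts are standard, and I use them freely.

\begin{proposition}[Floors and ceilings]\label{prop:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $U$ and $D$ are nondecreasing, fix every equilibrium, and satisfy $D(\bz)\leq\bz\leq U(\bz)$.
\item If $\bq$ is a floor then $U(\bq)\in\Nash$. If $\bp$ is a ceiling then $D(\bp)\in\Nash$.
\item $\Nash$ is a lattice, with $\be\vee_\Nash\be'=U(\be\vee\be')$ and $\be\wedge_\Nash\be'=D(\be\wedge\be')$.
\item If $U(\bw),U(\bw')\in\Nash$, then $U(\bw\vee\bw')=U(\bw)\vee_\Nash U(\bw')$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the definitions.
For (ii), let $\bp=U(\bq)$.
Then $\best(\bp)\geq\best(\bq)\geq\bq$ and $\best(\best(\bp))\leq\best(\bp)$.
So $\best(\bp)$ is a ceiling above $\bq$, which gives $\best(\bp)\geq\bp$ and hence equality.
The other half is symmetric.
Part (iii) follows from (i) and (ii), since $\be\vee\be'$ is a floor and $\be\wedge\be'$ a ceiling.
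For (iv), the ceilings above $\bw\vee\bw'$ are the same as those above $U(\bw)\vee U(\bw')$.
\end{proof}

Write $[\bx,\by]_\Nash$ for the set of equilibria between equilibria $\bx\leq\by$.
The \emph{envelope} of $\bz$ is $\Env(\bz)=[\elow(\bz),\ehigh(\bz)]_\Nash$, where $\elow(\bz)=U(D(\bz))$ and $\ehigh(\bz)=D(U(\bz))$.
Best-response paths from $\bz$ stay between the floor $D(\bz)$ and the ceiling $U(\bz)$, so in a finite game these endpoints are the extremal reachable equilibria.
The profile $\bz$ \emph{generates} $[\bx,\by]_\Nash$ if $D(\bz)=\bx$ and $U(\bz)=\by$.
A generated interval is an envelope, and a one-point interval is generated by its only member.
All of my positive results produce a generating profile, while all of my counterexamples exhibit an interval that is not even an envelope.

A \emph{network} is a directed graph $G$ on $N$ without loops.
A game is \emph{played on} $G$ if each $\best_i$ depends only on the actions of the in-neighbours of $i$.
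Every game is played on the complete network.
A set of players is \emph{acyclic} if it contains no directed cycle, where two opposite arcs count as a cycle.
It \emph{splits} if it is the union of two disjoint, possibly empty, acyclic sets.
Sets of at most two players split, as do all sets in a bipartite network.

Finally, let $L$ be a lattice with least element $\bot$ and greatest element $\top\neq\bot$.
It is \emph{complemented} if every $s\in L$ has a \emph{complement}, that is, an element $t$ with $s\wedge t=\bot$ and $s\vee t=\top$.
When $L$ is finite, its \emph{M\"obius function} is defined by $\mu(a,a)=1$ and $\sum_{a\leq c\leq b}\mu(a,c)=0$ for $a<b$.
For finite $L$, consider also the following problem.
A set $\sigma\subseteq L\setminus\{\bot\}$ is hidden.
We may ask, one element at a time and adaptively, whether that element lies in $\sigma$, and we must decide whether $\bigvee\sigma=\top$ (the empty join being $\bot$).
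Call $L$ \emph{join-evasive} if every correct deterministic procedure asks about all of $L\setminus\{\bot\}$ for at least one $\sigma$.


\section{Generated intervals}\label{sec:main}

Fix a game played on a network $G$, and two equilibria $\bx<\by$.
Let $L=[\bx,\by]_\Nash$, and let
\[
Y_i=\{e_i:\be\in L\}
\]
be the set of actions that player $i$ uses in the equilibria of $L$.
This set may be much smaller than $X_i$.

\begin{theorem}[Generating intervals with many actions]\label{thm:main}
There is a profile $\bz$ with $D(\bz)=\bx$ and $U(\bz)=\by$ if any one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The set $\{i:|Y_i|\geq3\}$ splits.
\item The set $\{i:|Y_i|\geq4\}$ splits, and $L$ is complemented.
\item $L$ is finite and join-evasive.
\end{enumerate}
\end{theorem}

It is easier to meet the two requirements on $\bz$ with two different profiles.
Call $(\bu,\bv)$ a \emph{bracket} if
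\[
\bx\leq\bu\leq\bv\leq\by,\qquad D(\bu)=\bx,\qquad U(\bv)=\by,
\]
and there is no player $i$ and action $a\in Y_i$ with $u_i<a<v_i$.
The first lemma turns a bracket into a single profile.
The idea is that a player who can sustain some action above $u_i$ is carried by contagion up to an equilibrium action, and therefore at least to $v_i$.

\begin{lemma}[Brackets]\label{lem:bracket}
$L$ is generated if and only if it has a bracket.
Given a bracket, a generating profile can be found with at most $n$ evaluations of $U$.
\end{lemma}

\begin{proof}
If $\bz$ generates $L$, then $(\bz,\bz)$ is a bracket.
Conversely, let $(\bu,\bv)$ be a bracket.
Begin at $\bv$ and go through the players once, lowering the action of player $i$ to $u_i$ whenever the resulting profile is still sent to $\by$ by $U$.
Let $\bz$ be the final profile, so that $U(\bz)=\by$.
A change that was rejected at a higher profile would also be rejected at $\bz$, since $U$ is nondecreasing.
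Thus
\begin{equation}\label{eq:minimal}
U(u_i,\bz_{-i})<\by\qquad\text{whenever }z_i>u_i.
\end{equation}

Let $\bq=D(\bz)$ and $\be=U(\bq)$.
Since $\bx\leq\bq\leq\by$, we have $\be\in L$.
Suppose that $q_i>u_i$ for some $i$, and put $\bp=U(u_i,\bz_{-i})$.
Because $\best_i$ ignores the action of player $i$,
\[
p_i\geq\best_i(\bp)\geq\best_i(u_i,\bz_{-i})=\best_i(\bz)\geq\best_i(\bq)\geq q_i.
\]
Also $p_j\geq z_j\geq q_j$ for $j\neq i$.
So $\bp$ is a ceiling above $\bq$, and hence $\bp\geq\be$.
Now $e_i\in Y_i$ and $e_i\geq q_i>u_i$, so the bracket condition gives $e_i\geq v_i\geq z_i$.
Therefore $\bp\geq\bz$, and so $\bp\geq U(\bz)=\by$, contradicting~\eqref{eq:minimal}.
It follows that $\bq\leq\bu$.
As $\bq$ is a floor, $\bq\leq D(\bu)=\bx$.
\end{proof}

The second lemma is a version of the classical observation that acyclic interaction cannot sustain a deviation \citep{Robert}.

\begin{lemma}[Acyclic deviations]\label{lem:acyclic}
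Let $\be$ be an equilibrium and $\bw$ a profile.
If $\{i:w_i>e_i\}$ is acyclic, then $D(\bw)\leq\be$.
If $\{i:w_i<e_i\}$ is acyclic, then $U(\bw)\geq\be$.
\end{lemma}

\begin{proof}
For the first claim, let $\bq=D(\bw)$.
The set $\{i:q_i>e_i\}$ is acyclic.
If it is nonempty, it has a member $i$ with no in-neighbour in the set.
Then $q_i\leq\best_i(\bq)=\best_i(\bq\wedge\be)\leq e_i$, a contradiction.
The second claim is symmetric.
\end{proof}

In the first two parts of the theorem, a bracket can be written down directly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Split $\{i:|Y_i|\geq3\}$ into acyclic sets $T_1$ and $T_2$.
Let $\bu$ agree with $\by$ on $T_1$ and with $\bx$ elsewhere.
Let $\bv$ agree with $\bx$ on $T_2$ and with $\by$ elsewhere.
Lemma~\ref{lem:acyclic} gives $D(\bu)=\bx$ and $U(\bv)=\by$.
On $T_1\cup T_2$ we have $u_i=v_i$, and for every other player $Y_i=\{u_i,v_i\}$.
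So $(\bu,\bv)$ is a bracket.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Split $T=\{i:|Y_i|\geq4\}$ into acyclic sets $T_1$ and $T_2$.
Define $\bw$ by setting $w_i=y_i$ on $T_1$, taking $w_i$ to be the middle element of $Y_i$ when $|Y_i|=3$, and setting $w_i=x_i$ otherwise.
The equilibrium $\bs=U(D(\bw))$ lies in $L$ and satisfies $D(\bw)\leq\bs\leq U(\bw)$.
Let $\bt$ be a complement of $\bs$ in $L$.
Put $u_i=v_i=w_i$ for $i\in T$, and
\[
u_i=\min\{w_i,t_i\},\qquad v_i=\max\{w_i,t_i\}\qquad\text{for }i\notin T.
\]
By the choice of $\bw$, no element of $Y_i$ lies strictly between $u_i$ and $v_i$.

The inequality $u_i>t_i$ can hold only on $T_1$, so $D(\bu)\leq\bt$ by Lemma~\ref{lem:acyclic}.
Also $D(\bu)\leq D(\bw)\leq\bs$.
Thus $D(\bu)$ is a floor below $\bs\wedge\bt$, and
\[
\bx\leq D(\bu)\leq D(\bs\wedge\bt)=\bs\wedge_\Nash\bt=\bx.
\]
Similarly, $v_i<t_i$ can hold only on $T_2$, so $U(\bv)\geq\bt$, while $U(\bv)\geq U(\bw)\geq\bs$.
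Hence $U(\bv)=\bs\vee_\Nash\bt=\by$, and $(\bu,\bv)$ is a bracket.
\end{proof}

For part (c), I use the game to design a procedure for the hidden-set problem.
A profile $\bu$ descends from $\by$, and an equilibrium is asked about at the moment $\bu$ ceases to support it.
A second profile $\bv$ rises from $\bx$ to record the positive answers.
The procedure stops when the two have met or crossed in every coordinate.
Join-evasiveness forces one of its runs to end in a bracket.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Joins of sets of equilibria are taken in $L$.

\medskip
\noindent\emph{Step 1: Live equilibria.}
For $\bu\in\prod_iY_i$, say that $\be\in L\setminus\{\bx\}$ is \emph{live at} $\bu$ if $U(D(\bu\wedge\be))=\be$.
We always have $U(D(\bu\wedge\be))\leq U(\bu\wedge\be)\leq\be$.
This gives the first two of the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item Every element of $L\setminus\{\bx\}$ is live at $\by$, and lowering $\bu$ can only shrink the set of live equilibria.
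\item If $\be$ is live at $\bu$, then $U(\bu\wedge\be)=\be$.
\item If nothing is live at $\bu$, then $D(\bu)=\bx$.
\end{enumerate}
For (F3), let $\bq=D(\bu)$ and $\be=U(\bq)\in L$.
The floor $\bq$ satisfies $\bq\leq\bu\wedge\be\leq\bu$, so $D(\bu\wedge\be)=\bq$.
Hence $\be$ is live unless $\be=\bx$, and in that case $\bq=\bx$.

\medskip
\noindent\emph{Step 2: The procedure.}
Let $\sigma\subseteq L\setminus\{\bx\}$ be hidden.
Start with $\bu=\by$ and $\bv=\bx$.
As long as some player has $u_i>x_i$ and $u_i\geq v_i$, take the first such player $i$ and carry out the following round.
\begin{quote}
Obtain $\bu'$ from $\bu$ by lowering $u_i$ to the next element of $Y_i$.
Ask, in a fixed order, about each $\be$ that is live at $\bu$ but not at $\bu'$.
Each time that $\be\in\sigma$, replace $\bv$ by $\bv\vee(\bu\wedge\be)$.
Finally, replace $\bu$ by $\bu'$.
\end{quote}
The procedure stops because each $Y_i$ is finite.
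Both profiles remain between $\bx$ and $\by$.

\medskip
\noindent\emph{Step 3: Invariants.}
The following hold at the start and after every round.
\begin{enumerate}[label=(I\arabic*)]
\item The elements of $L\setminus\{\bx\}$ not yet asked about are exactly those live at $\bu$.
\item $U(\bv)$ is the join of the members of $\sigma$ found so far.
\item There is no player $j$ and $a\in Y_j$ with $u_j<a<v_j$.
\end{enumerate}
Invariant (I1) follows from (F1), and (I2) from (F2) and Proposition~\ref{prop:basic}(iv).
For (I3), consider a round that changes $(\bu,\bv)$ to $(\bu',\bv')$, and note that $\bv'\leq\bv\vee\bu$.
If $j\neq i$, then $u'_j<a<v'_j$ would imply $u_j<a<v_j$.
For player $i$ we have $v'_i\leq u_i$, and no element of $Y_i$ lies strictly between $u'_i$ and $u_i$.

\medskip
\noindent\emph{Step 4: The procedure computes the join.}
At termination each player has $u_i=x_i$ or $u_i<v_i$, so $\bu\leq\bv$.
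An element $\be\neq\bx$ that has not been asked about is live, and so $\be=U(\bu\wedge\be)\leq U(\bv)$.
Together with (I2), this shows that
\begin{equation}\label{eq:join}
U(\bv)=\bigvee\sigma.
\end{equation}
In particular, the procedure decides whether $\bigvee\sigma=\by$.

\medskip
\noindent\emph{Step 5: A bracket.}
Call $\sigma$ \emph{exhaustive} if the procedure asks about every element of $L\setminus\{\bx\}$ when $\sigma$ is hidden.
Suppose that no exhaustive set has join $\by$.
Then, whenever the procedure is about to ask about the only remaining element, it could instead stop and correctly answer ``no''.
The modified procedure would never ask about every element, contrary to join-evasiveness.

So some exhaustive $\sigma$ has join $\by$.
At the end of its run, $D(\bu)=\bx$ by (I1) and (F3), and $U(\bv)=\by$ by~\eqref{eq:join}.
By (I3) and Step~4, $(\bu,\bv)$ is a bracket.
\end{proof}

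Join-evasiveness can be verified by classical tests.
Recall that the \emph{order complex} of a partially ordered set is the simplicial complex of its chains.
The empty complex counts as not contractible.

\begin{corollary}[M\"obius and topological conditions]\label{cor:mobius}
Suppose that $L$ is finite.
If $\mu(\bx,\by)\neq0$, or if the order complex of $L\setminus\{\bx,\by\}$ is not contractible, then $L$ is generated.
\end{corollary}

\begin{proof}
Suppose that $L$ is not generated.
By Theorem~\ref{thm:main}(c), some correct procedure always leaves an element unasked.

For $\be\in L$, let $\nu(\be)$ be the sum of $(-1)^{|\sigma|}$ over all $\sigma\subseteq L\setminus\{\bx\}$ with join $\be$.
Then $\sum_{\bx\leq\be'\leq\be}\nu(\be')$ is the alternating sum over all subsets of $[\bx,\be]_\Nash\setminus\{\bx\}$, which is $1$ if $\be=\bx$ and $0$ otherwise.
This is the recursion defining $\mu$, so
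\begin{equation}\label{eq:mobius}
\mu(\bx,\by)=\sum_{\sigma:\,\bigvee\sigma=\by}(-1)^{|\sigma|}.
\end{equation}
Group the sets $\sigma$ by the run that they produce.
Within a group the final answer is constant, and adding or removing a fixed unasked element pairs off sets of opposite sign.
Hence $\mu(\bx,\by)=0$.

Next, the sets $\sigma$ with $\bigvee\sigma\neq\by$ form a nonempty family $\Delta$ that is closed under taking subsets.
\citet{KSS} prove that if membership in such a family can always be decided without asking about every element, then it is a collapsible, and hence contractible, simplicial complex.
The map $\sigma\mapsto\bigvee\sigma$ is order-preserving from the nonempty faces of $\Delta$ to $L\setminus\{\bx,\by\}$.
The faces sent weakly below a given $\be$ are those of the full simplex on $[\bx,\be]_\Nash\setminus\{\bx\}$.
By the fibre lemma of \citet{Quillen}, an order-preserving map whose preimages of principal down-sets are contractible is a homotopy equivalence.
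So the order complex of $L\setminus\{\bx,\by\}$ is contractible.
\end{proof}

For example, $\mu(\bx,\by)=(-1)^k$ if $L$ is the lattice of subsets of a $k$-element set.
The case $k=1$ says that two equilibria with none in between always bound a generated interval.
If $L$ has $k$ intermediate equilibria, all mutually incomparable, then $\mu(\bx,\by)=k-1$.
Such an interval can fail to be generated only when $k=1$.

Polynomial-time construction also carries over from the binary case, in the following form.

\begin{corollary}[Computation]\label{cor:computation}
Consider finite games with listed action sets and best responses computable in polynomial time.
Given $\bx$ and $\by$, a generating profile can be found in time polynomial in the input:
under (a), if the input includes the splitting;
under (b), if it includes the splitting and a list of $L$;
and when $\mu(\bx,\by)\neq0$, if it includes a list of $L$.
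\end{corollary}

\begin{proof}
Evaluating $U$ or $D$ takes at most $\sum_i|X_i|$ revisions, so by Lemma~\ref{lem:bracket} it is enough to find a bracket.
The brackets in (a) and (b) are explicit.

If $\mu(\bx,\by)\neq0$, run the procedure of Step~2 and choose the answers as follows.
Restrict the sum in~\eqref{eq:mobius} to the sets consistent with the answers so far.
Each question divides this sum into two parts, and we give an answer whose part is nonzero.
At termination all consistent sets have the same join, by~\eqref{eq:join}.
A nonzero sum then means that this join is $\by$ and that no element is unasked, so we have a bracket.
Each restricted sum can be computed in polynomial time: process the elements of $L\setminus\{\bx\}$ one by one, storing for every $\be\in L$ the signed number of consistent partial choices with join $\be$.
\end{proof}


\section{An example}\label{sec:example}

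Three players each choose an effort level in $\{0,1,2\}$.
Every pair runs a project whose value is the smaller of their two efforts, and effort has a quadratic cost:
\[
\pi_i(\bz)=\sum_{j\neq i}\min\{z_i,z_j\}-\frac{z_i^2}{2}.
\]
The first unit of effort costs $\frac12$ and the second costs $\frac32$.
A player therefore chooses $0$ if both others choose $0$, chooses $2$ if both others choose $2$, and chooses $1$ in all remaining cases.
The equilibria are $\be^0=(0,0,0)$, $\be^1=(1,1,1)$ and $\be^2=(2,2,2)$.

The two short intervals are generated, as Corollary~\ref{cor:mobius} requires.
The profile $(1,0,0)$ generates $[\be^0,\be^1]_\Nash$, and $(2,2,1)$ generates $[\be^1,\be^2]_\Nash$.

The long interval is not an envelope.
If two players choose at least $1$, each keeps the other at $1$ or more, and $\be^0$ cannot be reached.
If two players choose at most $1$, each keeps the other at $1$ or less, and $\be^2$ cannot be reached.
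Every profile is of one of these two kinds.
The binary theorem therefore does not extend to all totally ordered action sets, and by Theorem~\ref{thm:main}(a) no counterexample has fewer than three players with at least three actions each.

One can see each hypothesis of Theorem~\ref{thm:main} failing.
The three players do not split, since any two of them form a cycle.
The equilibrium $\be^1$ has no complement.
And the hidden-set problem is solved by asking about $\be^2$ alone.


\section{Network structure}\label{sec:network}

The argument in the example used only that, however the players are divided into two groups, one group contains a cycle.
This makes the network condition exact.

\begin{theorem}[Networks]\label{thm:network}
Fix a network $G$ and action sets $(X_i)_{i\in N}$.
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item In every game played on $G$ with these action sets, every equilibrium interval is generated.
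\item In every such game, every equilibrium interval is an envelope.
\item The set $\{i:|X_i|\geq3\}$ splits.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main}(a) shows that (iii) implies (i), and (i) clearly implies (ii).
Suppose that (iii) fails, and let $H$ be a minimal subset of $\{i:|X_i|\geq3\}$ that does not split.
Every $i\in H$ has an in-neighbour in $H$, since otherwise $i$ could be added to either part of a splitting of $H\setminus\{i\}$.

For each $i\in H$, fix an action $b_i$ with $\min X_i<b_i<\max X_i$, and define
\begin{equation}\label{eq:networkgame}
\best_i(\bz)=
\begin{cases}
\min X_i&\text{if $z_j=\min X_j$ for every in-neighbour $j\in H$ of $i$},\\
\max X_i&\text{if $z_j=\max X_j$ for every in-neighbour $j\in H$ of $i$},\\
b_i&\text{otherwise.}
\end{cases}
\end{equation}
Players outside $H$ always prefer their least action.
This is a game played on $G$.
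The least profile $\bx$ is an equilibrium, as is the profile $\by$ obtained from it by raising every member of $H$ to her greatest action.

Let $\bz$ be any profile.
One of the sets $\{i\in H:z_i\geq b_i\}$ and $\{i\in H:z_i<b_i\}$ contains a cycle.
In the first case, assign $b_i$ to the players on the cycle and least actions to everyone else.
This profile is a floor below $\bz$, so $\elow(\bz)\neq\bx$.
In the second case, assign $b_i$ on the cycle and greatest actions elsewhere.
This profile is a ceiling above $\bz$, so $\ehigh(\bz)\neq\by$.
Thus $[\bx,\by]_\Nash$ is not an envelope.
\end{proof}

On the complete network, for instance, the conclusion of the binary theorem holds for all games exactly when at most two players have more than two actions.
The same construction shows that recognising envelopes is hard.

\begin{corollary}[Hardness]\label{cor:hard}
Given a strongly connected network with at least two players, consider the game~\eqref{eq:networkgame} with $H=N$ and $X_i=\{0,1,2\}$.
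It has exactly three equilibria, and deciding whether $\Nash$ is an envelope is NP-complete.
So is deciding whether $\Nash$ is generated.
\end{corollary}

\begin{proof}
If a player chooses $0$ in equilibrium, so do all her in-neighbours, and hence so does everyone.
The same holds for action $2$.
The equilibria are therefore the three constant profiles.
If $N$ splits, $\Nash$ is generated by Theorem~\ref{thm:main}(a).
If it does not, the last paragraph of the preceding proof shows that $\Nash$ is not an envelope.

Deciding whether the vertices of a digraph can be partitioned into two acyclic sets is NP-complete \citep{Bokal}.
It remains so for strongly connected digraphs.
To see this, add two vertices $j$ and $j'$, the arc $j\to j'$, and arcs $i\to j$ and $j'\to i$ for every old vertex $i$.
Each new cycle contains both $j$ and $j'$, and these can be placed in different parts.
\end{proof}


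\section{Lattice structure}\label{sec:lattice}

I now leave the network unrestricted and ask when the shape of an interval is enough to guarantee that it is generated.
Lattices in this section are finite and have at least two elements.

The counterexamples share one construction, in which each coordinate of a monotone map is entrusted to a committee.
A committee's actions are summarised by their $h$-index \citep{Hirsch}.
This statistic is useful because no single member can change it by more than one.

Let $W=\prod_{k\in K}\{0,\ldots,m_k\}$, with $K$ finite and each $m_k\geq1$, and let $g:W\to W$ be nondecreasing.
Committee $k$ consists of $m_k+1$ players, each with action set $\{0,\ldots,m_k\}$.
Let $h_k(\bz)$ be the largest $\ell\geq0$ such that at least $\ell$ members of committee $k$ choose an action of at least $\ell$.
Write $h(\bz)=(h_k(\bz))_{k\in K}\in W$, and let $h(\bz_{-i})$ be its value when $z_i$ is replaced by $0$.
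The \emph{committee game} of $g$ has best responses
\[
\best_i(\bz)=g_k(h(\bz_{-i}))\qquad\text{for each member $i$ of committee $k$}.
\]
For $w\in W$, let $\widehat w$ be the profile in which all members of committee $k$ choose $w_k$.
Define $w^-\in W$ by $w^-_k=\max\{w_k-1,0\}$.

\begin{lemma}[Committee games]\label{lem:committee}
The equilibria of the committee game are the profiles $\widehat w$ with $g(w)=w$.
Moreover, let $\bz$ be any profile and put $v=h(\bz)$.
\begin{enumerate}[label=(\roman*)]
\item If $q\leq v^-$ and $g(q)\geq q$, then $\elow(\bz)\geq\widehat{g(q)}$.
\item If $p\geq v$ and $g(p)\leq p$, then $\ehigh(\bz)\leq\widehat{g(p)}$.
\item If $g(w)\geq w$ for all $w\in W$, then $\ehigh(\bz)\geq\widehat{g(v)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i$ and $j$ sit on the same committee and $z_i>z_j$, then $h(\bz_{-i})\leq h(\bz_{-j})$, and so $\best_i(\bz)\leq\best_j(\bz)$.
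Every equilibrium is therefore of the form $\widehat w$.
Since $h(\widehat w_{-i})=w$ for all $i$, we have $\best(\widehat w)=\widehat{g(w)}$, which proves the first claim.

For (i), let $\bz'=\bz\wedge\widehat q$.
If $q_k>0$ then $v_k\geq q_k+1$, so at least $q_k+1$ members of committee $k$ choose $q_k$ in $\bz'$.
Hence $h(\bz'_{-i})=q$ for every $i$, and $\best(\bz')=\widehat{g(q)}\geq\bz'$.
So $\bz'$ is a floor below $\bz$, and $\elow(\bz)\geq\bz'$.
Apply $\best$ to both sides.

For (ii), let $\bz'=\bz\vee\widehat p$.
For each $\ell>p_k$, the number of members of committee $k$ choosing at least $\ell$ is the same in $\bz'$ as in $\bz$, and so is less than $\ell$.
Hence $h(\bz')\leq p$, and $\best(\bz')\leq\widehat{g(p)}\leq\bz'$.
So $\bz'$ is a ceiling above $\bz$, and $\ehigh(\bz)\leq\bz'$.
Again apply $\best$.

For (iii), let $\bz'=U(\bz)$, and select $v_k$ members of committee $k$ who choose at least $v_k$ in $\bz$.
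Some member $i$ is not selected, and for her
\[
z'_i\geq\best_i(\bz')\geq h_k(\bz'_{-i})\geq v_k.
\]
Thus at least $v_k+1$ members choose at least $v_k$ in $\bz'$, so the displayed inequalities hold for every member.
It follows that $\widehat v$, which is a floor, lies below $U(\bz)$.
Hence $\ehigh(\bz)\geq\widehat v$, and we apply $\best$ once more.
\end{proof}

To obtain a prescribed equilibrium lattice $L$, I take $g=\iota\circ r$, where $\iota:L\to W$ and $r:W\to L$ are nondecreasing and $r(\iota(e))=e$ for every $e$.
The fixed points of $g$ are then the points $\iota(e)$, and $e\mapsto\widehat{\iota(e)}$ is an order isomorphism from $L$ to $\Nash$.
I identify the two lattices through this map.

\begin{theorem}[Three actions]\label{thm:three}
Let $L$ be a finite lattice.
If $L$ is complemented, then in every game with at most three actions per player, every equilibrium interval isomorphic to $L$ is generated.
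If $L$ is not complemented, there is a game with three actions per player whose equilibrium lattice is isomorphic to $L$ and is not an envelope.
\end{theorem}

The construction fixes an element $s$ and confines every envelope to an interval of the form $[e\wedge s,e\vee s]$.
Such an interval is all of $L$ only if $e$ is a complement of $s$.

\begin{proof}
The first claim is a case of Theorem~\ref{thm:main}(b).
For the second, let $s\in L$ have no complement.

\medskip
\noindent\emph{Step 1: The game.}
Let $K=\{(c,t)\in L\times L:t\not\leq c\}$ and $W=\{0,1,2\}^K$.
Define
\[
\iota(e)_{c,t}=
\begin{cases}
0&\text{if }e\leq c,\\
2&\text{if }e\geq t,\\
1&\text{otherwise.}
\end{cases}
\]
The first two cases are exclusive, and $\iota$ is nondecreasing.
For $w\in W$, put
\begin{align*}
A(w)&=\{c\in L:w_{c,t}=0\text{ for all }t\not\leq c\},&\alpha(w)&=\bigwedge A(w),\\
B(w)&=\{t\in L:w_{c,t}=2\text{ for all }c\not\geq t\},&\beta(w)&=\bigvee B(w).
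\end{align*}
Both $\alpha$ and $\beta$ are nondecreasing.
We have $A(\iota(e))=\{c:c\geq e\}$, because $\iota(e)_{c,e}=2$ when $c\not\geq e$.
Likewise $B(\iota(e))=\{t:t\leq e\}$, because $\iota(e)_{e,t}=0$ when $t\not\leq e$.
So $\alpha(\iota(e))=\beta(\iota(e))=e$, and the nondecreasing map
\[
r(w)=(\alpha(w)\wedge s)\vee\beta(w)
\]
satisfies $r(\iota(e))=e$.
Take the committee game of $g=\iota\circ r$.

\medskip
\noindent\emph{Step 2: Two candidate bounds.}
Let $\bz$ be any profile, and put $v=h(\bz)$ and $u=v^-$.
If $c\in A(u)$ and $t\in B(v)$, then $t\leq c$, for otherwise we would have both $u_{c,t}=0$ and $v_{c,t}=2$.
Hence $\beta(v)\leq\alpha(u)$.
Set
\[
a=\alpha(u)\wedge s,\qquad b=\alpha(u)\vee s.
\]
Since $\alpha(u)$ is not a complement of $s$, the interval $[a,b]$ is not all of $L$.
It remains to show that $\Env(\bz)\subseteq[a,b]$.

\medskip
\noindent\emph{Step 3: The lower bound.}
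Let $q=u\wedge\iota(a)$, and suppose that some $c\in A(q)$ has $c\not\geq a$.
Then $\iota(a)_{c,t}\geq1$ for all $t\not\leq c$, so $c\in A(u)$.
This gives $c\geq\alpha(u)\geq a$, a contradiction.
Thus $\alpha(q)\geq a$, and since $s\geq a$ we get $r(q)\geq a$.
So $g(q)\geq\iota(a)\geq q$, and Lemma~\ref{lem:committee}(i) gives $\elow(\bz)\geq\widehat{\iota(a)}$.

\medskip
\noindent\emph{Step 4: The upper bound.}
Let $p=v\vee\iota(b)$, and suppose that some $t\in B(p)$ has $t\not\leq b$.
Then $\iota(b)_{c,t}\leq1$ for all $c\not\geq t$, so $t\in B(v)$.
This gives $t\leq\beta(v)\leq\alpha(u)\leq b$, a contradiction.
Thus $\beta(p)\leq b$, and $r(p)\leq s\vee b=b$.
So $g(p)\leq\iota(b)\leq p$, and Lemma~\ref{lem:committee}(ii) gives $\ehigh(\bz)\leq\widehat{\iota(b)}$.
\end{proof}

The bound of three actions in the first half of Theorem~\ref{thm:three} cannot be raised.

\begin{proposition}[Four actions]\label{prop:four}
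There is a game with eight players and four actions each whose equilibrium lattice is complemented and is not an envelope.
\end{proposition}

\begin{proof}
Let $W=\{0,1,2,3\}^2$.
Let $L\subseteq W$ consist of $(0,0)$, $(3,3)$ and the six points
\[
(0,2)<(1,2)>(1,1)<(2,1)>(2,0)<(3,0).
\]
These are the only comparabilities among the six, so $L$ is a lattice in the componentwise order.
The pairs $\{(0,2),(2,1)\}$, $\{(1,2),(2,0)\}$ and $\{(1,1),(3,0)\}$ are complementary, so $L$ is complemented.
Let $\iota$ be the inclusion, let $r(w)$ be the join in $L$ of the elements of $L$ below $w$, and take the committee game of $\iota\circ r$.

Given $\bz$, put $v=h(\bz)$ and $u=v^-$.
If $u_1+u_2\geq2$, then $u$ lies above one of $(0,2)$, $(1,1)$ and $(2,0)$, and by Lemma~\ref{lem:committee}(i) the envelope omits the least equilibrium.
Otherwise $v$ lies below $(1,2)$ or $(2,1)$, and by Lemma~\ref{lem:committee}(ii) the envelope omits the greatest.
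\end{proof}

The last result allows any number of actions.
Write $a\preceq b$ if $a\leq b$ and nothing lies strictly between them.
A finite lattice is (upper) \emph{semimodular} if $a\preceq b$ implies $a\vee c\preceq b\vee c$ for every $c$.
Finite distributive and modular lattices are semimodular.
For this class, a single game rules out every interval whose M\"obius function vanishes.

\begin{theorem}[Semimodular lattices]\label{thm:semimodular}
Let $L$ be a finite semimodular lattice.
There is a finite game with equilibrium lattice isomorphic to $L$ in which an interval $[a,b]$ is an envelope if and only if $\mu(a,b)\neq0$.
Consequently, $L$ is generated in every game in which it occurs as an equilibrium interval if and only if $\mu(\bot,\top)\neq0$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:mobius}, it suffices to build a game in which every envelope has nonzero M\"obius function.

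\medskip
\noindent\emph{Step 1: The game.}
Let $K$ be the set of maximal chains of $L$, and write chain $k$ as $\bot=c_{k,0}<\cdots<c_{k,m_k}=\top$.
Define
\[
\iota(e)_k=\max\{\ell:c_{k,\ell}\leq e\},\qquad r(w)=\bigvee_{k\in K}c_{k,w_k}.
\]
Both maps are nondecreasing, and $r(\iota(e))=e$ because every element lies on a maximal chain.
The map $g=\iota\circ r$ satisfies $g(w)\geq w$ and $g(g(w))=g(w)$.
Take its committee game.

\medskip
\noindent\emph{Step 2: The envelopes.}
Let $\Env(\bz)=[a,b]$, and put $v=h(\bz)$ and $u=v^-$.
Lemma~\ref{lem:committee}(i), with $q=u$, gives $a\geq r(u)$.
Part (ii), with $p=g(v)$, and part (iii) together give $b=r(v)$.
For every $k$ we have $c_{k,u_k}\leq a$ and $c_{k,u_k}\preceq c_{k,v_k}$, so semimodularity yields $a\preceq a\vee c_{k,v_k}$.
Since
\[
b=\bigvee_{k\in K}(a\vee c_{k,v_k}),
\]
either $b=a$ or $b$ is a join of atoms of $[a,b]$, that is, of elements immediately above $a$.

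\medskip
\noindent\emph{Step 3: The M\"obius function.}
Intervals of $L$ are semimodular.
It therefore remains to recall why $\mu(\bot,\top)\neq0$ in a finite semimodular lattice whose top is a join of atoms.
The argument is that of \citet{Rota}.
In any finite semimodular lattice all maximal chains have the same length $\rho$.
Weisner's theorem states that
\[
\sum_{c:\,c\vee d=\top}\mu(\bot,c)=0\qquad\text{for every }d\neq\bot
\]
(for both facts, see \citealp[Chapter~3]{Stanley}).
If $d$ is an atom, semimodularity shows that every $c\neq\top$ in this sum lies immediately below $\top$.
Induction on $\rho$ then gives $(-1)^\rho\mu(\bot,\top)\geq0$, with strict inequality if some such $c$ has $\mu(\bot,c)\neq0$.
Now suppose that $\top$ is a join of atoms.
Take a minimal set of atoms with join $\top$, let $d$ be one of them, and let $c$ be the join of the rest.
Then $c\neq\top$ appears in the sum, and $\mu(\bot,c)\neq0$ by induction, the base case being $\mu(\bot,\bot)=1$.
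\end{proof}

When $L$ is a chain, the construction has one committee and $g$ is the identity.
The game is then the effort game of Section~\ref{sec:example}, with $|L|$ players and $|L|$ effort levels.
However many equilibria it has, no envelope contains more than two.


\section{Conclusion}\label{sec:conclusion}

With more than two actions, an equilibrium interval need not be the envelope of any profile.
For games with totally ordered actions and unique best responses, I have determined exactly when generation is guaranteed in three settings: given the network and the action sets, given a finite lattice and at most three actions per player, and given a finite semimodular lattice and any number of actions.
For arbitrary finite lattices and any number of actions, I have only bounds.
Join-evasiveness is sufficient for the guarantee, and being complemented is necessary but, by Proposition~\ref{prop:four}, not sufficient.
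An exact condition in that generality remains to be found.


\newpage
\end{document}
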